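# The worst-case convergence rate of Markov Chain Monte Carlo for revealed preference consistent datasets

Claude

*Autonomous unpublished manuscript*

#### Abstract

Demuynck (2020) proved that a Gibbs sampler with hit-and-run steps converges geometrically to the uniform distribution on the datasets that satisfy GARP. His constants are not explicit and depend on the prices. We give an explicit rate that holds for all prices, and we show that its order is best possible. With $T$ observations and any fixed number of goods, the worst-case mixing time is $\exp(\Theta(T\log T))$. The inverse spectral gap is at most $T!$ times a polynomial in $T$ and the number of goods. The lower bound already holds for two goods, and it applies to every sampler that changes at most a third of the observations per step.

**Keywords:** Revealed preference, Markov Chain Monte Carlo, mixing time
**JEL codes:** C63, D11

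## 1 Motivation

The Generalized Axiom of Revealed Preference (GARP) characterizes the finite datasets that a utility maximizing consumer can produce (Afriat, 1967; Varian, 1982). Uniform draws from these datasets help to estimate the power of the test (Bronars, 1987) and to compare it with other tests. Demuynck (2020) introduced a Markov Chain Monte Carlo (MCMC) procedure to obtain such draws. His main result, Theorem 2, says that the transition kernel $P$ is uniformly geometrically ergodic. That is, for given prices there are numbers $M$ and $r<1$ such that

$$\|P^n(\mathbf s,\cdot)-\nu\|\le Mr^n \tag{1}$$

for all $n$ and all starting datasets $\mathbf s$, where $\nu$ is the uniform distribution.

This does not tell us how long the chain must run. The proof steers the chain into a small neighbourhood of one Cobb–Douglas dataset. Depending on the prices, this neighbourhood can be arbitrarily small, even for two goods and two observations. The argument therefore gives no bound on $r$ in terms of the size of the problem.

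This paper determines the order of the best such bound. Suppose there are $T$ observations and $k+1$ goods.

First, we show that (1) holds for *all* prices with $M=4/3$ and $r=1-c_k^T/T^{T+1}$, where $c_k$ is explicit and $c_1=1$. A small change to the algorithm replaces $c_k$ by $1/2$ for every $k$. For the unchanged algorithm, the spectral gap is at least a constant times $1/(k^6T^4\,T!)$.

Second, we show that the superexponential dependence on $T$ cannot be avoided. For every $k\ge1$ there are prices at which the chain needs $T^{(1/12-o(1))T}$ iterations. The worst-case mixing time is therefore $T^{\Theta(T)}$. We do not determine the constant in the exponent, which our bounds place between $1/12$ and $1$.

Finally, we show that this behaviour is particular to the exact test. At a fixed efficiency level below one, the worst-case inverse spectral gap is only $\exp(\Theta(T))$.

The closest earlier work is Demuynck (2020), and we keep his idea of updating the observations from the top of a ranking downwards. We know of no earlier quantitative bound for his chain. Heufer (2013) and Aguiar and Kashaev (2026) generate consistent datasets one observation at a time, which need not give uniform draws. Crawford and Tian (2026) study the volume of the consistent set as the number of goods grows. The hit-and-run bounds of Lovász and Vempala (2006) and Kook and Vempala (2026) require a convex target, so we can only apply them to a single observation.

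Several of our tools are borrowed. Algorithm 2 below is a serial dictatorship (see Abdulkadiroğlu and Sönmez, 1998), and the connection between revealed preference and house allocation is due to Ekeland and Galichon (2013). The spectral gap is bounded by a path argument in the manner of Diaconis and Stroock (1991). A bottleneck between two competing groups is familiar from the sampling of independent sets (Dyer, Frieze, and Jerrum, 2002). The main new ingredient in the lower bound is a family of budget lines that makes this bottleneck superexponentially narrow.

Section 2 fixes notation. Section 3 states the main results, Section 4 treats other tests, and Section 5 exhibits the slow prices. The proofs are in the Appendix.

## 2 Setting

There are goods $0,\dots,k$, with $k\ge1$, and $T\ge2$ distinct price vectors $p_t\in\mathbb R^{k+1}_{++}$. Every budget equals one. A dataset $\mathbf s=(s_t)_{t\le T}$ lists budget share vectors in the unit simplex $\Delta^k$. The associated bundles are given by $q_{t,i}=s_{t,i}/p_{t,i}$.

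For $t\ne v$, we write $t\,R\,v$ if $p_t\cdot q_v\le1$. Whether this holds depends on the dataset only through $s_v$. A dataset satisfies GARP if $R$ has no cycle in which at least one of the inequalities is strict. We denote the set of these datasets by $\Omega$.

Let $\mu_1$ be the uniform probability measure on $\Delta^k$, let $\mu$ be its $T$-fold product, and let $\nu=\mu(\cdot\mid\Omega)$. The sets

$$\mathcal P(s_{-t})=\{\tilde s_t\in\Delta^k:(\tilde s_t,s_{-t})\in\Omega\}$$

are convex (Demuynck, 2020, Lemma 1). His procedure applies a hit-and-run (H&R) step to one of them.

> **Algorithm 1** One iteration of the MCMC
> 1. Draw $t$ uniformly from $\{1,\dots,T\}$.
> 2. Draw $\delta$ uniformly from the unit vectors with $\sum_i\delta_i=0$.
> 3. Replace $s_t$ by a uniform draw from the segment $\mathcal P(s_{-t})\cap(s_t+\mathbb R\delta)$.

As in his analysis, we take the segment to be computed exactly. If it has length zero, the dataset does not change. The resulting kernel $P$ is reversible with respect to $\nu$ (Demuynck, 2020, Theorem 1).

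We also consider a variant $\tilde P$. With probability $1/2$ it follows Algorithm 1. Otherwise it draws $t$ uniformly, proposes a new $s_t$ from $\mu_1$, and accepts the proposal if GARP still holds. This second move has a symmetric density, so $\tilde P$ is also reversible with respect to $\nu$.

We use the total variation distance $\|\alpha-\alpha'\|=\sup_A|\alpha(A)-\alpha'(A)|$. The *mixing time* $\tau(Q)$ of a kernel $Q$ is the least $n$ such that $\|Q^n(\mathbf s,\cdot)-\nu\|\le1/4$ for all $\mathbf s\in\Omega$. The *spectral gap* of $P$ is

$$\gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\nu(f)},\qquad \mathcal E(f)=\frac12\iint\big(f(\mathbf s)-f(\mathbf s')\big)^2P(\mathbf s,d\mathbf s')\,\nu(d\mathbf s),$$

where $f$ ranges over the non-constant functions in $L^2(\nu)$. Finally, $r^*$ is the infimum of the numbers $r$ for which (1) holds with some $M$. All three quantities depend on the prices $\mathbf p=(p_t)_{t\le T}$.

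## 3 The rate of convergence

**Upper bounds** Define

$$c_k=\frac{\sqrt{k+1}\;\Gamma(k/2)}{k!\,(2\pi)^{k/2}}\le 1 .$$

**Theorem 1.** *For all prices, all $\mathbf s\in\Omega$ and all $n$,*

$$\|P^n(\mathbf s,\cdot)-\nu\|\le\Big(1-(c_k/T)^T\Big)^{\lfloor n/T\rfloor}.$$

*In particular, (1) holds with $M=4/3$ and $r=1-c_k^T/T^{T+1}$, and $\tau(P)\le 2T(T/c_k)^T$. The same statements hold for $\tilde P$ with $1/2$ in place of $c_k$.*

The proof, in Appendix A, uses all Cobb–Douglas consumers at once. It shows that after $T$ iterations the law of the chain dominates a fixed multiple of the output distribution $\varphi$ of the following algorithm.

> **Algorithm 2** Generate a dataset from $\varphi$
> 1. Set $S\leftarrow\{1,\dots,T\}$.
> 2. Draw $s$ from $\mu_1$ and find the $v\in S$ that minimizes $\sum_i s_i\log p_{v,i}$.
> 3. Set $s_v\leftarrow s$ and remove $v$ from $S$. If $S\neq\emptyset$, return to step 2.

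In words, random Cobb–Douglas consumers arrive one by one, and each takes her favourite among the remaining budgets. Their pooled choices almost surely satisfy GARP.

The constant $c_k$ decreases rapidly in $k$. Some such loss is necessary for $P$ if all starting points are allowed, because H&R is slow to leave a corner.¹ For the spectral gap, and for a start from Algorithm 2, the dependence on $k$ is polynomial.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all prices,*

$$\gamma\ge\frac{c}{k^6\,T^4\,T!}\qquad\text{and}\qquad\|\varphi P^n-\nu\|\le\tfrac12\sqrt{T!}\,(1-\gamma)^n .$$

Appendix B contains the proof.

**Lower bounds** Call a kernel *$d$-local* if it leaves $\nu$ invariant and changes at most $d$ observations per step. Both $P$ and $\tilde P$ are $1$-local.

**Theorem 3.** *There are absolute constants $C$ and $T_0$ such that, for all $T\ge T_0$ and $k\ge1$, there exist distinct price vectors with the following property. For every integer $1\le d\le T/2$, every $d$-local kernel $Q$ and every $n$,*

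$$\int\|Q^n(\mathbf s,\cdot)-\nu\|\,\nu(d\mathbf s)\ge\frac12-(n+1)\eta_d,$$

*where*

$$\eta_d=\exp\Big(-\frac{T-2d}{12}\log T+CT\log\log T\Big).$$

*At these prices, $1-r^*\le\gamma\le2\eta_1$.*

The distance is averaged over $\nu$, so the slow convergence is not caused by a few exceptional starting points. The proof is in Appendix C.

Theorem 3 gives $\tau(Q)\ge 1/(4\eta_d)-1$. Together with Theorems 1 and 2, this yields the worst-case order.

**Corollary 1.** *As $T\to\infty$, each of the following lies between $T^{(1/12-o(1))T}$ and $T^{(1+o(1))T}$:*

1. *$\sup_{\mathbf p}\tau(P)$ and $\sup_{\mathbf p}1/(1-r^*)$, for every fixed $k\ge1$;*
2. *$\sup_{\mathbf p}1/\gamma$, whenever $\log k=o(T\log T)$;*
3. *$\sup_{\mathbf p}\tau(\tilde P)$, uniformly in $k\ge1$.*

¹ Spending every budget on good 0 satisfies GARP. From this dataset the chain moves only if $\delta$ or $-\delta$ points into the simplex. The height of the simplex exceeds one, so this probability is at most twice the ratio of the volumes of $\Delta^k$ and the $k$-dimensional unit ball. That ratio is $k^{-k/2}\exp(O(k))$.

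## 4 Other revealed preference tests

**WARP** The Weak Axiom of Revealed Preference asks that $q_t=q_v$ whenever both $t\,R\,v$ and $v\,R\,t$.

**Efficiency levels** For $0<e<1$, the test $e$-GARP is defined like GARP, with $p_t\cdot q_v$ compared to $e$ instead of $1$ (Varian, 1990).

For either test we redefine $\Omega$, and with it $\nu$, $P$ and $\tilde P$.

**Theorem 4.** *Theorems 1 and 2 hold for WARP and for $e$-GARP, and Theorem 3 holds for WARP. For $e$-GARP with $0<e<1$, there is an $\alpha\in(0,1)$, depending only on $e$ and $k$, such that*

$$\frac{c\,(1-e)^{k(T+2)}}{k^6T^2}\le\inf_{\mathbf p}\gamma\le\frac2\alpha(1-\alpha)^{\lfloor T/2\rfloor}.$$

Any fixed amount of slack therefore removes the factor $\log T$ from the exponent of the spectral gap. The proof is in Appendix D.

## 5 Illustration

**A small example** Demuynck (2020) illustrates his procedure with $p_1=(1,1.5)$ and $p_2=(1.5,1)$. Here $\varphi$ is the sum of the restrictions of $\mu$ to $\{s_{1,0}>1/2\}$ and to $\{s_{2,0}<1/2\}$. Theorem 1 bounds the distance to $\nu$ after 100 iterations by $(3/4)^{50}<6\times10^{-7}$. The same bound holds for any two budgets over two goods.

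**The slow prices** For large $T$, put

$$h=\lceil\log T\rceil,\qquad L=\big\lfloor (T/(2h))^{1/6}\big\rfloor,\qquad N=hL^6 .$$

A *type* is a pair of integers $u=(i,j)$ with $0\le i<L^2$ and $1\le j\le L^4$. For each of the $L^6$ types, define

$$a_j=\frac12+\frac{j}{2L^4},\qquad g_u(y)=\frac{i}{L^2}+(y-a_j)^2,\qquad \ell_u(y)=g_u(y)-y^2 .$$

The functions $\ell_u$ are affine and distinct.

We form two groups of $N$ observations, labelled $+$ and $-$. Each contains $h$ copies of every type. To observation $t=(\pm,u,m)$, with $1\le m\le h$, we attach the affine function

$$\psi_t(x)=1\pm\varepsilon x+\varepsilon^2\ell_u(\pm x)+\varepsilon^3m .$$

The $m$-th of the $T-2N$ leftover observations gets $\psi_t(x)=1+\varepsilon(1+m)$. The prices are

$$p_t=\big(\psi_t(-1),\,\psi_t(1),\,1,\dots,1\big). \tag{2}$$

They are positive and distinct for small $\varepsilon>0$.

Call a member of group $+$ *active* if it spends more on good 1 than on good 0. Call a member of group $-$ active in the opposite case. As $\varepsilon\to0$, GARP allows active members in only one group. To switch groups, the chain must essentially pass through a dataset without active members.

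The types are designed to make such datasets rare. If a group may be active, there is a ranking of the types that leaves each member an interval of choices of length $1/L$. If it may not, every ranking leaves intervals of average length $O(1/L^2)$. The passage thus costs a factor of about $L^{-N}\approx T^{-T/12}$ in volume. This is an asymptotic worst case, and it does not imply that the chain is slow at the prices met in applications.

## A Uniform geometric ergodicity

For a set of observations $S$ and $v\in S$, define

$$K_v(S)=\Big\{s\in\Delta^k:\sum_is_i\log p_{v,i}<\sum_is_i\log p_{t,i}\ \text{ for all }t\in S\setminus\{v\}\Big\}.$$

**Lemma 1.** *The sets $K_v(S)$, $v\in S$, partition $\Delta^k$ up to a null set. If $s_v\in K_v(S)$, then no $t\in S\setminus\{v\}$ satisfies $t\,R\,v$.*

*Proof.* The price vectors are distinct, so a tie between two of the sums is a non-trivial homogeneous linear equation in $s$. Its solutions form a $\mu_1$-null set. This proves the first claim. For the second, the weighted inequality of arithmetic and geometric means gives

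$$p_t\cdot q_v=\sum_is_{v,i}\frac{p_{t,i}}{p_{v,i}}\ge\exp\Big(\sum_is_{v,i}\log\frac{p_{t,i}}{p_{v,i}}\Big)>1.\qquad\square$$

For a permutation $\sigma$ of the observations, put

$$K_j^\sigma=K_{\sigma(j)}\big(\{\sigma(j),\dots,\sigma(T)\}\big),\qquad B_\sigma=\{\mathbf s:s_{\sigma(j)}\in K_j^\sigma\text{ for all }j\}.$$

Apart from ties, Algorithm 2 fills the observations in the order $\sigma$ exactly when its $j$-th draw lies in $K^\sigma_j$ for every $j$. In that case the $j$-th draw becomes $s_{\sigma(j)}$. Hence the probability measure $\varphi$ satisfies

$$\varphi(A)=\sum_\sigma\mu(A\cap B_\sigma). \tag{3}$$

The next lemma adapts a step in the proof of Theorem 3 of Demuynck (2020).

**Lemma 2.** *Let $\mathbf s\in\Omega$ and $j\le T$. If $s_{\sigma(i)}$ is replaced by an element of $K_i^\sigma$ for every $i\le j$, the new dataset belongs to $\Omega$. In particular, $B_\sigma\subseteq\Omega$.*

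*Proof.* Suppose that a cycle of $R$ in the new dataset contains a replaced observation. Take the least $i\le j$ for which $\sigma(i)$ is on the cycle. Its predecessor on the cycle then belongs to $\{\sigma(i+1),\dots,\sigma(T)\}$, contrary to Lemma 1. Every cycle therefore consists of unchanged observations, and these satisfy GARP. $\square$

We also need a lower bound on the standard H&R density (Smith, 1984).

**Lemma 3.** *Let $F\subseteq\Delta^k$ be convex. From any $s\in F$, an H&R step on $F$ lands in a measurable set $A\subseteq F$ with probability at least $c_k\mu_1(A)$.*

*Proof.* The sphere of directions has surface measure $\omega=2\pi^{k/2}/\Gamma(k/2)$. All segments in $\Delta^k$ have length at most $\sqrt2$. By polar coordinates, the probability is at least

$$\frac1{\omega\sqrt2}\iint\mathbb 1[s+\lambda\delta\in A]\,d\lambda\,d\delta=\frac2{\omega\sqrt2}\int_A\frac{ds'}{\|s'-s\|^{k-1}}\ge\frac{2\operatorname{vol}(A)}{\omega\,2^{k/2}} .$$

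Since $\operatorname{vol}(\Delta^k)=\sqrt{k+1}/k!$, the last expression equals $c_k\mu_1(A)$. $\square$

Taking $A=F=\Delta^k$ confirms that $c_k\le1$.

*Proof of Theorem 1.* Fix $\mathbf s\in\Omega$ and a permutation $\sigma$. With probability $T^{-T}$, the first $T$ iterations select $\sigma(1),\dots,\sigma(T)$ in this order. Condition on this event.

If the first $j-1$ updates have landed in $K^\sigma_1,\dots,K^\sigma_{j-1}$, then by Lemma 2 the admissible set for the $j$-th update contains $K^\sigma_j$. By Lemma 3, the law of that update dominates $c_k\mu_1$ on $K_j^\sigma$. Integrating over the $T$ updates in turn, the conditional law of the final dataset dominates $c_k^T\mu$ on $B_\sigma$.

The conditioning events are disjoint for different $\sigma$. With $\beta=(c_k/T)^T$, equation (3) gives

$$P^T(\mathbf s,A)\ge\beta\sum_\sigma\mu(A\cap B_\sigma)=\beta\varphi(A).$$

So $P^T=\beta\varphi+(1-\beta)P'$ for some Markov kernel $P'$. It follows that $P^T$ contracts the distance between any two probability measures by the factor $1-\beta$. As $\nu$ is invariant and $P$ does not increase this distance, the displayed bound of the theorem follows.

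The values of $M$ and $r$ follow from $\beta\le1/4$ and $(1-\beta)^{1/T}\le1-\beta/T$. Also, $\tau(P)\le T\lceil\beta^{-1}\log4\rceil\le2T/\beta$.

For $\tilde P$, the uniform proposal gives the conclusion of Lemma 3 with constant $1/2$. The rest of the proof is the same. $\square$

## B The spectral gap

We use the following known result.

> There is an absolute constant $\kappa\in(0,1]$ such that H&R on a convex body in $\mathbb R^k$ with diameter $D$ and inradius $\rho$ has spectral gap at least $\kappa\rho^2/(kD)^2$.

For $k=1$ the gap equals one. For $k\ge2$, Lovász and Vempala (2006) bound the conductance from below by a constant times $\rho/(kD)$, and Cheeger's inequality (Lawler and Sokal, 1988) gives the statement. It also follows from Kook and Vempala (2026, Theorem 1.1).

**Lemma 4.** *If $F\subseteq\Delta^k$ is convex and $\mu_1(F)\ge\theta>0$, then H&R on $F$ has spectral gap at least $\gamma_0=\kappa\theta^2/(4k^6)$.*

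*Proof.* Assume $k\ge2$ and let $\rho$ be the inradius of $F$. The volume of $F$ is the integral over $[0,\rho]$ of the surface areas of its inner parallel bodies. Surface area is monotone on convex sets, and $\Delta^k$ has inradius $1/\sqrt{k(k+1)}$. Therefore

$$\operatorname{vol}(F)\le\rho\operatorname{area}(\partial\Delta^k)=\rho\,k\sqrt{k(k+1)}\operatorname{vol}(\Delta^k).$$

Thus $\rho\ge\theta/(\sqrt2k^2)$. Since $D\le\sqrt2$, the result above applies. $\square$

For datasets $\mathbf x$ and $\mathbf y$, write $\mathbf z^j=(y_1,\dots,y_j,x_{j+1},\dots,x_T)$.

**Lemma 5.** *Let $B=K_1\times\dots\times K_T$, where $\mu_1(K_j)\ge\theta>0$ for all $j$. Suppose that $\mathbf z^j\in\Omega$ for all $\mathbf x\in\Omega$, $\mathbf y\in B$ and $j\le T$. Then*

$$\gamma\ge\frac{\kappa\,\theta^2\mu(B)}{8k^6T^2}.$$

*Proof.* Fix $f\in L^2(\nu)$. For an index $j$ and a value $w$ of $s_{-j}$, put $F_w=\mathcal P(w)$. Let $V_w$ be the variance of $f(\cdot,w)$ under the uniform distribution on $F_w$. Let $E_w$ be its Dirichlet form for H&R on $F_w$. By Fubini's theorem,

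$$\mathcal E(f)=\frac1T\sum_j\mathcal E_j,\qquad\mathcal E_j=\frac1{\mu(\Omega)}\int\mu_1(F_w)E_w\,dw,$$

where $dw$ denotes the $(T-1)$-fold product of $\mu_1$.

For every $\mathbf y\in B$ we have $\operatorname{Var}_\nu(f)\le\int(f(\mathbf x)-f(\mathbf y))^2\nu(d\mathbf x)$. Average over $B$ and apply the Cauchy–Schwarz inequality along the path $\mathbf x=\mathbf z^0,\dots,\mathbf z^T=\mathbf y$. This gives

$$\operatorname{Var}_\nu(f)\le\frac{T}{\mu(\Omega)\mu(B)}\sum_j\int_\Omega\int_B\big(f(\mathbf z^{j-1})-f(\mathbf z^j)\big)^2\mu(d\mathbf y)\mu(d\mathbf x).$$

In the $j$-th term, the two datasets share $w=(y_1,\dots,y_{j-1},x_{j+1},\dots,x_T)$. By assumption, $x_j\in F_w$ and $y_j\in K_j\subseteq F_w$. In particular, $\mu_1(F_w)\ge\theta$.

The integrand depends only on $w$, $x_j$ and $y_j$. The other variables contribute a factor of at most one. Using Lemma 4, the $j$-th double integral is therefore at most

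$$\int_{\mu_1(F_w)\ge\theta}2\mu_1(F_w)^2V_w\,dw\le\frac2{\gamma_0}\int\mu_1(F_w)E_w\,dw=\frac{2\mu(\Omega)}{\gamma_0}\mathcal E_j .$$

Summing over $j$ yields $\operatorname{Var}_\nu(f)\le2T^2\mathcal E(f)/(\gamma_0\mu(B))$. $\square$

*Proof of Theorem 2.* By Lemma 1, every non-empty $S$ contains a $v$ with $\mu_1(K_v(S))\ge1/|S|$. Removing such observations one at a time produces a permutation $\sigma$ with $\mu_1(K_j^\sigma)\ge1/(T-j+1)$ for all $j$. Hence $\mu(B_\sigma)\ge1/T!$.

Relabel the observations so that $\sigma$ is the identity. By Lemma 2, we can apply Lemma 5 with $B=B_\sigma$ and $\theta=1/T$. This proves the bound on $\gamma$ with $c=\kappa/8$.

For fixed $t$ and $\delta$, a step of Algorithm 1 acts on $L^2(\nu)$ as a conditional expectation. So $P$ is an average of orthogonal projections, and its spectrum on the functions with mean zero lies in $[0,1-\gamma]$. By (3), the density $f=d\varphi/d\nu$ is at most $T!$, so that $\|f-1\|_2^2\le T!$. Consequently,

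$$\|\varphi P^n-\nu\|\le\tfrac12\|P^n(f-1)\|_2\le\tfrac12\sqrt{T!}\,(1-\gamma)^n.\qquad\square$$

## C The lower bound

We use the notation of Section 5, with $T$ large enough that $L\ge2$. Lebesgue measure is denoted by $|\cdot|$. We first study the types, then a single group, and then the two groups together.

Given a linear order on the types, define the intervals

$$I_u=\{y\in[-1,1]:g_u(y)<g_{u'}(y)\text{ for all }u'\text{ after }u\},$$

and put $\lambda_u=|I_u\cap[-1,0]|$.

**Lemma 6.** *For the lexicographic order, $|I_u|\ge1/L$ for all $u$. For every order, $\sum_u\lambda_u\le15L^4$.*

*Proof.* Write $u=(i,j)$ and $u'=(i',j')$. For the first claim, take $y\in(a_j-1/L,a_j)\subseteq[0,1]$. If $i'>i$, then $g_u(y)<(i+1)/L^2\le g_{u'}(y)$. If $i'=i$ and $j'>j$, then $y<a_j<a_{j'}$, and again $g_u(y)<g_{u'}(y)$. So $y\in I_u$.

For the second claim, fix any order. Let $J_u$ be the set of points $y$ with

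$$[y-2/L^2,\;y+2/L^2]\subseteq I_u\cap[-1,0].$$

Then $\lambda_u\le|J_u|+4/L^2$. Take $y\in J_u$ and $u'$ after $u$, and consider the affine function

$$D(y)=g_{u'}(y)-g_u(y)=\frac{i'-i}{L^2}+(a_{j'}-a_j)(a_j+a_{j'}-2y).$$

We have $D(y)>0$, and the last factor lies in $[1,4]$. We show that $D(y)\ge1/(2L^4)$ by distinguishing three cases.

- If $i'=i$, then $|D(y)|\ge|a_{j'}-a_j|\ge1/(2L^4)$.
- If $i'\ne i$ and $|a_{j'}-a_j|\le1/(8L^2)$, then $|D(y)|\ge1/L^2-1/(2L^2)\ge1/(2L^4)$.
- If $|a_{j'}-a_j|>1/(8L^2)$, the slope of $D$ exceeds $1/(4L^2)$ in absolute value. As $D$ is positive at both points $y\pm2/L^2$, we get $D(y)\ge1/(2L^4)$.

Now fix $y\in[-1,0]$. The values $g_u(y)$ of the types with $y\in J_u$ are pairwise at least $1/(2L^4)$ apart, and they lie in $[0,5]$. So there are at most $1+10L^4$ such types. Integrating over $y$ gives $\sum_u|J_u|\le1+10L^4$. Since there are $L^6$ types,

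$$\sum_u\lambda_u\le1+10L^4+4L^4\le15L^4.\qquad\square$$

Next, consider one group, with members $(u,m)$. To a vector $\mathbf y\in[-1,1]^N$ we associate a directed graph. It has an edge $(u',m')\to(u,m)$ if

$$g_{u'}(y_{u,m})<g_u(y_{u,m}),\qquad\text{or if}\qquad u'=u\text{ and }m'<m. \tag{4}$$

Let $G$ be the set of vectors whose graph is acyclic. Let $G_b$ consist of the elements of $G$ with at most $b$ positive coordinates.

**Lemma 7.** *We have $|G_0|>0$, and $|G_b|\le87^NL^{2b-N}|G|$ for every integer $b\ge0$.*

*Proof.* Discard the null set on which some coordinate is a point where two of the functions $g_u$ coincide. We claim that $G$ is then the union, over all orders on the types, of the boxes

$$\{\mathbf y:y_{u,m}\in I_u\text{ for all }(u,m)\}.$$

In such a box, every edge points forward when the members are sorted by type and then by $m$. So the box lies in $G$.

Conversely, let $\mathbf y\in G$. Write $u'\to u$ if $g_{u'}(y_{u,m})<g_u(y_{u,m})$ for some $m$. In that case *every* member of type $u'$ has an edge to this particular $(u,m)$. A cycle of types would therefore give a cycle of members. So the relation on the types is acyclic, and $\mathbf y$ lies in the box of any order that extends it. This proves the claim.

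The lexicographic box gives $|G|\ge L^{-N}$. Next, order the types by their values at a point of $(-1,0)$ where no two coincide. Every $I_u$ then contains a neighbourhood of that point, so $|G_0|>0$.

To bound $|G_b|$, fix an order and the set $E$ of positive coordinates, which has at most $b$ elements. The corresponding part of the box has volume at most

$$\prod_{(u,m)\notin E}\lambda_u\le L^{2b}\prod_{(u,m)}\big(\lambda_u+L^{-2}\big)\le L^{2b}\big(16/L^2\big)^N .$$

The last step uses Lemma 6 and the inequality of arithmetic and geometric means.

There are at most $2^N$ sets $E$. Because $h\ge\log L^6$, the number of orders satisfies $(L^6)!\le\exp(N)$. As $32\exp(1)<87$, we obtain $|G_b|\le87^NL^{2b-2N}$. Combining this with $|G|\ge L^{-N}$ proves the lemma. $\square$

We now turn to the prices (2), and write $\Omega_\varepsilon$ for the set of datasets that satisfy GARP at these prices. Put

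$$x_v=\frac{s_{v,1}-s_{v,0}}{s_{v,0}+s_{v,1}},$$

and let $y_v=\pm x_v$ for $v$ in group $\pm$. Under $\mu$, the $y_v$ are independent and uniform on $[-1,1]$. Observation $v$ is active exactly when $y_v>0$. Let $\mathbf y^+$ and $\mathbf y^-$ collect these numbers for the two groups.

**Lemma 8.** *As $\varepsilon\downarrow0$, the indicator function of $\Omega_\varepsilon$ converges $\mu$-almost everywhere to that of*

$$\Omega_0=\{\mathbf s:(\mathbf y^+,\mathbf y^-)\in(G\times G_0)\cup(G_0\times G)\}.$$

*Proof.* The functions $\psi_t$ are affine, and the prices of goods $2,\dots,k$ do not vary. Hence

$$p_t\cdot q_v-1=(p_t-p_v)\cdot q_v=(q_{v,0}+q_{v,1})\,(\psi_t-\psi_v)(x_v^\varepsilon),$$

where $x_v^\varepsilon=(q_{v,1}-q_{v,0})/(q_{v,0}+q_{v,1})$. For fixed shares, $x_v^\varepsilon\to x_v$.

For almost every dataset and all sufficiently small $\varepsilon$, the right-hand side is therefore non-zero for $t\ne v$. Its sign is that of the lowest-order term of $\psi_t-\psi_v$, evaluated at $x_v$. This gives the following description of $R$.

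- Within a group, the terms of order $\varepsilon$ cancel, and $R$ is the graph (4).
- If $t$ and $v$ are in different groups, the lowest-order term is $-2\varepsilon y_v$. So $t\,R\,v$ exactly when $v$ is active.
- A leftover observation is revealed preferred only to leftover observations with a higher index. It lies on no cycle.

If both groups have an active member, these two members form a cycle. Otherwise all edges between the groups point in the same direction, and every cycle lies within one group. So GARP holds exactly when $\mathbf y^+$ and $\mathbf y^-$ belong to $G$ and at least one of them belongs to $G_0$. $\square$

*Proof of Theorem 3.* For $0\le b\le T$, let $A_b^\pm$ be the set of datasets in which group $\pm$ has more than $b$ active members and the other group has none. Let $W_b$ be the complement of $A_b^+\cup A_b^-$. On $\Omega_0\cap W_b$, the pair $(\mathbf y^+,\mathbf y^-)$ lies in $(G_b\times G_0)\cup(G_0\times G_b)$. By Lemma 7,

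$$\frac{\mu(\Omega_0\cap W_b)}{\mu(\Omega_0)}\le\frac{2|G_b||G_0|}{|G||G_0|}\le2\cdot87^NL^{2b-N}.$$

By Lemma 8 and dominated convergence, we can fix $\varepsilon>0$ such that $\nu(W_b)\le3\cdot87^NL^{2b-N}$ for all these $b$. This fixes the prices.

Given $d$, take $b=\lfloor d/2\rfloor$ and drop the subscript $b$. We have $N=T/2-O(T/L)$ and $\log L=\frac16\log T+O(\log\log T)$. So for a suitable absolute constant $C$,

$$\nu(W)\le3\cdot87^NL^{d-N}\le\eta_d .$$

Exchanging goods 0 and 1, and at the same time the two groups, preserves $\nu$ and swaps $A^+$ with $A^-$. Hence $\nu(A^+)=\nu(A^-)\le1/2$.

A dataset in $A^+$ and a dataset in $A^-$ differ in at least $2b+2>d$ observations. A $d$-local chain can thus pass between these sets only by visiting $W$. If it is started from $\nu$, it visits $W$ at one of the times $0,\dots,n$ with probability at most $(n+1)\eta_d$. Therefore

$$\begin{aligned}\int\|Q^n(\mathbf s,\cdot)-\nu\|\,\nu(d\mathbf s)&\ge\sum_\pm\int_{A^\pm}\big(Q^n(\mathbf s,A^\pm)-\nu(A^\pm)\big)\,\nu(d\mathbf s)\\&\ge1-(n+1)\eta_d-\nu(A^+)^2-\nu(A^-)^2\\&\ge\tfrac12-(n+1)\eta_d .\end{aligned}$$

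For the spectral gap, take $d=1$ and $f=\mathbb 1_{A^+}-\mathbb 1_{A^-}$. One step of $P$ changes $f$ by at most one, and only if it starts or ends in $W$. So $\mathcal E(f)\le\nu(W)$. Also, $\operatorname{Var}_\nu(f)=1-\nu(W)\ge1/2$ for large $T$. Hence $\gamma\le2\eta_1$.

Finally, suppose that (1) holds. Let $f$ be bounded, with mean zero and variance one. Since $P$ is a positive semidefinite operator, the spectral theorem and Jensen's inequality give

$$(1-\mathcal E(f))^n=\langle f,Pf\rangle^n\le\langle f,P^nf\rangle\le2\|f\|_\infty^2Mr^n .$$

Taking $n$-th roots and letting $n\to\infty$ shows that $1-r\le\mathcal E(f)$. Bounded functions are dense in $L^2(\nu)$, so $1-r^*\le\gamma$. $\square$

## D Proof of Theorem 4

**Extension of Theorems 1 and 2** The proofs use the test only through the convexity of $\mathcal P(s_{-t})$, which makes the H&R step well defined and reversible, and through Lemma 2.

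The comparisons leaving $t$ do not depend on $s_t$. So under $e$-GARP, the bundle $q_t$ is restricted by inequalities of the form $p_v\cdot q_t>e$ or $p_v\cdot q_t\ge e$. Under WARP, each restriction has the form "$p_v\cdot q_t>1$ or $q_t=q_v$". All of these define convex sets.

A violation of either test is a cycle of $R$, and it depends only on the observations on that cycle. So the proof of Lemma 2 applies as well.

**Extension of Theorem 3** At the prices (2), $R$ is the revealed preference relation of the data on goods 0 and 1 alone. For two goods and distinct bundles, the absence of cycles of length two implies the absence of all cycles (Rose, 1958). Hence WARP and GARP agree outside a null set and define the same $\nu$. The proof of Theorem 3 then applies unchanged.

**Lower bound on the gap for $e$-GARP** Let $K=\{s\in\Delta^k:s_i>e/(k+1)\text{ for all }i\}$, so that $\mu_1(K)=(1-e)^k$. Label the observations so that $\prod_ip_{t,i}$ is non-decreasing in $t$. If $s_v\in K$ and $t>v$, then

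$$p_t\cdot q_v>\frac e{k+1}\sum_i\frac{p_{t,i}}{p_{v,i}}\ge e\Big(\prod_i\frac{p_{t,i}}{p_{v,i}}\Big)^{1/(k+1)}\ge e .$$

The argument of Lemma 2 now shows that $B=K^T$ satisfies the assumption of Lemma 5. Applying that lemma with $\theta=(1-e)^k$ gives the lower bound.

**Upper bound on the gap for $e$-GARP** Let $p^+=(e/2,1,1,\dots,1)$ and $p^-=(1,e/2,1,\dots,1)$. Take $N_+=\lfloor T/2\rfloor$ distinct price vectors that converge to $p^+$, and $N_-=T-N_+$ that converge to $p^-$.

Now call an observation active if, at the limit prices, its bundle costs less than $e$ at the prices of the other group. Under $\mu$ these events are independent, and by symmetry they have a common probability $\alpha$. The cost in question is linear in the shares. It equals $e/2$ at one vertex of the simplex and $2/e$ at another, so $0<\alpha<1$.

In the limit there are no comparisons within a group, because $e<1$. Almost every dataset therefore eventually satisfies $e$-GARP exactly when at most one group has active members.

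Let $A^\pm$ be the event that group $\pm$ has active members and the other group has none. Let $W$ be the complement of $A^+\cup A^-$. By dominated convergence,

$$\frac{\nu(W)}{\nu(A^\pm)}\longrightarrow\frac{(1-\alpha)^{N_\pm}}{1-(1-\alpha)^{N_\pm}}\le\frac{(1-\alpha)^{\lfloor T/2\rfloor}}{\alpha}.$$

Let $A$ be the one of $A^+$ and $A^-$ with the smaller probability. A step that leaves $A$ must enter $W$, so $\mathcal E(\mathbb 1_A)\le\nu(W)$. Also, $\operatorname{Var}_\nu(\mathbb 1_A)\ge\nu(A)/2$. Hence $\gamma\le2\nu(W)/\nu(A)$, and passing to the limit gives the upper bound. $\square$
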